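# Linear convergence of the stochastic subgradient method under interpolation, without convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang, Fan & Friedlander (2021) proved that stochastic subgradient descent (SSGD) with a constant learning rate converges linearly on nonsmooth interpolation problems that are strongly convex. We prove linear convergence of the same method for nonconvex, piecewise smooth models under an averaged form of the Polyak–Łojasiewicz inequality. For piecewise affine models with squared loss, it suffices that there is no spurious stationary point. The bound is explicit and does not depend on the dimension. With $N$ pieces and condition number $\kappa$, it contains a factor $N^{\mathcal O(\kappa\log\kappa)}$, and we show that a factor $N^{\Omega(\kappa^{1/3})}$ is unavoidable for SSGD. Momentum with a randomized query point removes this factor. It attains the rate known for smooth nonconvex problems, which we show is optimal up to a logarithm.

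## 1 INTRODUCTION

Networks with ReLU activations are commonly trained to zero loss by SSGD with a constant learning rate. Fang et al. (2021) gave a partial explanation. When a smooth loss is composed with $L$-Lipschitz models that interpolate the data, the stochastic subgradients vanish at the solutions. If the objective is also $\mu$-strongly convex, their Theorem 4.5 gives iteration complexity $\mathcal O(\kappa\log(1/\epsilon))$, where $\kappa=L^2/\mu$.

Convexity excludes the networks that motivate this result, and Fang et al. left linear convergence under weaker assumptions as an open problem. For smooth models, the Polyak–Łojasiewicz (PL) inequality is enough (Bassily et al., 2018). That proof rests on the descent lemma, which fails at a kink however small the learning rate is.

| objective | method | upper bound | lower bound |
|---|---|---|---|
| nonsmooth, strongly convex (Fang et al.) | SSGD | $\kappa$ | |
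| smooth, PL (Bassily et al.) | SGD | $\kappa\lambda/\mu$ | |
| nonsmooth, averaged PL (this paper) | SSGD | $(\Lambda/\mu)\kappa^3N^{\mathcal O(\kappa\log\kappa)}$ | $N^{\Omega(\kappa^{1/3})}$ |
| nonsmooth, averaged PL (this paper) | SSGD with momentum | $\tilde{\mathcal O}(\kappa\lambda/\mu)$ | $\kappa\lambda/\mu$, for $\lambda\lesssim L^2$ |

Table 1: Order of the number of iterations that reduce the error by a constant factor under interpolation. The parameter $\lambda$ plays the role of a smoothness constant; see Section 3 for $\lambda$ and $\Lambda$.

This paper makes the following contributions.

- A descent property that holds over windows of SSGD iterations, with no restriction on the size of the kinks. It gives last-iterate linear convergence of unmodified SSGD without convexity (Theorem 4.5).
- A momentum variant whose rate does not depend on the number of pieces and equals the smooth rate (Theorem 4.6).
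- Lower bounds for both results (Theorems 4.7 and 4.8).
- Linear convergence for several classes of ReLU-type networks that need not be nearly smooth (Section 5).

## 2 RELATED WORK

### 2.1 FIRST-ORDER METHODS FOR NONSMOOTH NONCONVEX PROBLEMS

With vanishing learning rates, bounded SSGD iterates approach the stationary points of tame functions (Davis et al., 2020; Bolte & Pauwels, 2021). With constant learning rates, the general guarantees concern neighbourhoods of stationary points (Bianchi et al., 2022). Linear rates are known for sharp, weakly convex functions (Davis et al., 2018), but the loss of a ReLU network is generally not weakly convex.

Another line of work starts from Goldstein (1977) and averages subgradients taken at nearby points. Zhang et al. (2020) and Cutkosky et al. (2023) obtain dimension-free stationarity bounds by querying a random point on each step. Zhang & Cutkosky (2024) analyze momentum with a stationarity measure that penalizes the spread of those points. Our averaged PL inequality uses a measure of this kind, and Algorithm 2 takes its design from these papers. Kong & Lewis (2024) use a related growth condition to obtain near-linear rates for Goldstein-type methods with exact subgradients.

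### 2.2 FAST RATES FROM INTERPOLATION

For smooth losses, linear rates are known under PL and related conditions (Bassily et al., 2018; Oymak & Soltanolkotabi, 2019; Vaswani et al., 2019; Gower et al., 2021; Liu et al., 2022; 2023). Analyses of ReLU networks (Du et al., 2019; Allen-Zhu et al., 2019) take the width so large that activation changes are a small perturbation. Recent last-iterate results under interpolation or growth conditions (Schliserman & Koren, 2026; Vaidyan et al., 2026) assume convexity. We know of no earlier linear rate for constant-step SSGD under a PL-type condition that permits nonconvex kinks of arbitrary size.

## 3 PROBLEM SETTING

As in Fang et al. (2021), the problem is

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad f(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i=\ell\circ h_i. \tag{3.1}$$

The loss $\ell\ge0$ is convex and 1-smooth with $\ell(0)=0$, and each $h_i$ is $L$-Lipschitz. Interpolation means $f^*:=\min f=0$. We write $g_i(w)$ for the subgradient of $f_i$ that the algorithm computes, assume that $g_i$ is Borel measurable, and put $\bar g=\frac1n\sum_ig_i$.

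**Algorithm 1** (SSGD). For $t=1,2,\dots$, draw $i$ uniformly from $[n]$ and set $w^{(t+1)}=w^{(t)}-\alpha g_i(w^{(t)})$.

**Assumption 3.1** (Piecewise smoothness). For each $i$ there are $L$-Lipschitz functions $h_{i1},\dots,h_{iN}$ such that every $f_{ij}:=\ell\circ h_{ij}$ is $\beta$-smooth and, for all $w$,

$$g_i(w)\in\operatorname{conv}\{\nabla f_{ij}(w)\mid f_{ij}(w)=f_i(w)\}.$$

When $f_i$ is a continuous selection of the $f_{ij}$, this set contains the Clarke generalized gradient $\partial f_i(w)$ (Scholtes, 2012, Proposition 4.3.1). For a ReLU network the pieces correspond to activation patterns, and the set also contains the output of backpropagation. Affine pieces give $\beta=L^2$.

The inequality $|\ell'|\le\sqrt{2\ell}$, which underlies Proposition 4.1 of Fang et al., shows that $\sqrt{2\ell}$ is 1-Lipschitz. Hence $\|\nabla f_{ij}\|\le L\sqrt{2f_{ij}}$, and

$$\sqrt{2f_i}\text{ and }\sqrt{2f}\text{ are }L\text{-Lipschitz},\qquad\|g_i(w)\|\le L\sqrt{2f_i(w)}. \tag{3.2}$$

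The following condition replaces convexity.

**Definition 3.2** (Averaged PL inequality). The problem satisfies $\mathrm{APL}(\mu,\lambda,F)$, where $\mu,\lambda>0$ and $F\ge0$, if for every $w$ and every random vector $Y$ with finitely many values,

$$2\mu\,(f(w)-F)\le\|\mathbb E\,\bar g(Y)\|^2+\lambda^2\,\mathbb E\|Y-w\|^2. \tag{3.3}$$

The interpolation case is $F=0$. Taking $Y=w$ and $F=f^*$ gives the usual PL inequality. After decreasing $\mu$ if necessary, we assume $\mu\le\min\{L^2,\lambda\}$. We write $\kappa=L^2/\mu$ and $\Lambda=\max\{L^2,\beta,\lambda\}$.

## 4 MAIN RESULTS

### 4.1 WHEN THE AVERAGED PL INEQUALITY HOLDS

We first check that (3.3) covers the hypotheses of the earlier results, as well as the tangent-kernel condition used for over-parameterized models (Liu et al., 2022).

---

**Proposition 4.1** (Sufficient conditions).

*(a) If $f$ is $\mu_0$-strongly convex and $\bar g\in\partial f$, then $\mathrm{APL}(\mu_0/4,\,2L\sqrt{\mu_0},\,4f^*)$ holds.*

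*(b) If $\bar g=\nabla f$ is $\lambda$-Lipschitz and $\|\nabla f\|^2\ge2\mu_0(f-f^*)$, then $\mathrm{APL}(\mu_0/2,\lambda,f^*)$ holds.*

*(c) Let $\ell=\frac12(\cdot)^2$ and $g_i(w)=h_i(w)a_i(w)$, where $a_i(w)$ lies in a convex set $\mathcal A_i$ of vectors of norm at most $L$. Suppose that*

$$\Big\|\frac1n\sum_ir_ia_i\Big\|^2\ge\frac{\mu_0}n\|r\|^2\qquad\forall r\in\mathbb R^n,\ a_i\in\mathcal A_i.$$

*Then $\mathrm{APL}(\mu_0/2,L^2,0)$ holds.*

---

*Proof.* Put $v=\mathbb E\bar g(Y)$ and $\delta^2=\mathbb E\|Y-w\|^2$.

(a) Let $A=\mathbb Ef(Y)$ and $\bar y=\mathbb EY$. Strong convexity, Jensen's inequality and (3.2) give

$$f^*\ge A+\langle v,w^*-\bar y\rangle+\frac{\mu_0}2\|w^*-\bar y\|^2+\mathbb E\langle\bar g(Y),\bar y-Y\rangle\ge A-\frac{\|v\|^2}{2\mu_0}-L\delta\sqrt{2A}.$$

Since $L\delta\sqrt{2A}\le A/2+L^2\delta^2$, we obtain

$$f(w)\le2A+L^2\delta^2\le4f^*+2\|v\|^2/\mu_0+5L^2\delta^2.$$

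(b) Square the inequality $\|\nabla f(w)\|\le\|v\|+\lambda\delta$.

(c) The vector $v$ lies within $L^2\delta$ of $\frac1n\sum_ih_i(w)\,\mathbb Ea_i(Y)$, and $\mathbb Ea_i(Y)\in\mathcal A_i$. Thus $\sqrt{2\mu_0f(w)}\le\|v\|+L^2\delta$. Square this inequality. $\square$

For piecewise affine models a qualitative hypothesis suffices. Call $w$ *spurious* if $f(w)>0$ and $0\in\frac1n\sum_i\partial f_i(w)$.

---

**Proposition 4.2** (Piecewise affine models). *Let $\ell=\frac12(\cdot)^2$, let each $h_i$ be continuous and piecewise affine, and let $g_i\in\partial f_i$. Suppose that $\{f\le\Delta\}$ contains no spurious point, where $\Delta\in(0,\infty]$. Then there are $\mu,\lambda>0$ such that (3.3) holds with $F=0$ for all $w\in\{f\le\Delta\}$ and all $Y$. Moreover, such a $\Delta>0$ always exists.*

---

The proof is in Appendix A.

### 4.2 CONVERGENCE RATE OF SSGD

We recover descent over blocks of iterations. If a piece is active near both ends of a block, then its gradient predicts the change of $f_i$ across the whole block, whatever kinks are crossed in between. The next lemma shows that this is typical at most time scales, because otherwise the active piece would reveal more than $\ln N$ nats about the time. The use of entropy across scales to limit gaps is borrowed from the study of porous measures (Shmerkin, 2012).

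Fix an integer $B\ge60$, and put

$$M=\max\{1,\lceil B\ln N\rceil\},\qquad S=B^{2M}. \tag{4.1}$$

For $m\in[M]$, split $\{0,\dots,S-1\}$ into consecutive *level-$m$ blocks* of length $l_m=S/B^{m-1}$. Note that $l_m\ge B\sqrt S$.

---

**Lemma 4.3** (Recurrence of pieces). *Let $p_0,\dots,p_{S-1}$ be probability distributions on $[N]$. Draw $U$ uniformly from $\{0,\dots,S-1\}$, and draw $J$ from $p_U$. Let $t^-$ and $t^+$ be the first and last times $t$ in the level-$m$ block of $U$ with $p_t(J)>0$, and put $\theta_m=1-(t^+-t^-)/l_m$. Then*

$$\frac1M\sum_{m=1}^M\mathbb E\theta_m\le\frac3B.$$

---

*Proof.* Let $U_1,U_2,\dots$ be the $2M$ base-$B$ digits of $U$, most significant first. The digits $U_{<m}$ determine the level-$m$ block, and $U_m$ selects one of its $B$ equal sub-blocks. Let $K_m$ count the sub-blocks that contain a time $t$ with $p_t(J)>0$.

Given $(U_{<m},J)$, the digit $U_m$ takes at most $K_m$ values. Given $U_{<m}$ alone, it is uniform. The chain rule for mutual information therefore gives

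$$\ln N\ge\sum_{m=1}^MI(U_m;J\mid U_{<m})\ge\sum_{m=1}^M\mathbb E\ln\frac B{K_m}\ge\sum_{m=1}^M\mathbb E\Big[1-\frac{K_m}B\Big].$$

Also $t^+-t^-\ge(K_m-2)l_m/B$, so $\theta_m\le1-K_m/B+2/B$. The claim follows from $(\ln N)/M\le1/B$. $\square$

---

**Proposition 4.4** (Descent over a window). *Under Assumption 3.1, let $w_0,\dots,w_S$ be consecutive SSGD iterates with $w_0$ fixed. Suppose that $\tau:=\alpha S\le1/(B\max\{L^2,\beta\})$. Put $v=\frac1S\sum_{t<S}\bar g(w_t)$ and $r=\max_{t\le S}\|w_t-w_0\|$. Then*

$$\mathbb Ef(w_S)\le f(w_0)-\tau\,\mathbb E\|v\|^2+\frac{58\,\tau L^2}Bf(w_0), \tag{4.2}$$

$$\mathbb Er^2\le2.5\,\tau^2L^2f(w_0),\qquad\mathbb E\max_{t\le S}f(w_t)\le1.05\,f(w_0). \tag{4.3}$$

---

*Proof.* **Moments.** Define

$$G_i=L\big(\sqrt{2f_i(w_0)}+Lr\big),\qquad G=L\big(\sqrt{2f(w_0)}+Lr\big).$$

By (3.2), $f_i$ is $G_i$-Lipschitz on the set of iterates, and there the gradients of its active pieces have norm at most $G_i$. Minkowski's inequality gives $\frac1n\sum_iG_i^2\le G^2$.

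Let $i_t$ be the index drawn at $w_t$, let $\xi_t=g_{i_t}(w_t)-\bar g(w_t)$, and put

$$Z=S^{-1/2}\max_{0\le a\le b\le S}\Big\|\sum_{a\le t<b}\xi_t\Big\|.$$

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\mathbb EG^2$. Doob's inequality gives $\mathbb EZ^2\le16\,\mathbb EG^2$, and so $\mathbb E(G+Z/B)^2\le1.07^2\,\mathbb EG^2$. For all $a\le b$,

$$\|w_b-w_a\|\le\alpha\big((b-a)G+\sqrt S\,Z\big). \tag{4.4}$$

In particular, $r\le\tau(G+Z/B)$. Substituting this in the definition of $G$ gives

$$(\mathbb EG^2)^{1/2}\le L\sqrt{2f(w_0)}+\frac{1.07}{60}(\mathbb EG^2)^{1/2}.$$

Since $G$ takes finitely many values, $\mathbb EG^2\le2.1L^2f(w_0)$. Together with $2L^2f(w_t)\le G^2$, this proves (4.3).

**One block.** Fix a realization of the trajectory and an index $i$. Write $g_i(w_t)=\sum_jp_t(j)\nabla f_{ij}(w_t)$, where $p_t$ is supported on the pieces active at $w_t$. Take $U,J,t^\pm,\theta_m$ as in Lemma 4.3, and let $I=[a,b)$ be the level-$m$ block of $U$, of length $l=l_m$.

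Piece $J$ is active at times $t^-$, $U$ and $t^+$. Expanding it about $w_U$ and using (4.4) gives

$$f_i(w_{t^+})-f_i(w_{t^-})\le\langle\nabla f_{iJ}(w_U),w_{t^+}-w_{t^-}\rangle+\beta\alpha^2l^2(G+Z/B)^2.$$

By (4.4) again,

$$\|w_{t^-}-w_a\|+\|w_b-w_{t^+}\|\le\alpha l(\theta_mG+2Z/B).$$

Replace $t^-,t^+$ by $a,b$ on both sides. Since $\beta\alpha l\le1/B$,

$$f_i(w_b)-f_i(w_a)\le\langle\nabla f_{iJ}(w_U),w_b-w_a\rangle+\alpha l\Big[2G_i\Big(\theta_mG+\frac{2Z}B\Big)+\frac{(G+Z/B)^2}B\Big].$$

Average over $(U,J)$ given $U\in I$, and then over $i$. With $v_I=\frac1l\sum_{t\in I}\bar g(w_t)$, the inner product becomes

$$\langle v_I,w_b-w_a\rangle\le-\alpha l\|v_I\|^2+\alpha l\,GZ/B.$$

**All blocks.** Sum over the blocks of level $m$. The left side telescopes, and Jensen's inequality gives $\sum_I\alpha l\|v_I\|^2\ge\tau\|v\|^2$. Now average over $m$ and apply Lemma 4.3 for each $i$. For every realization,

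$$f(w_S)-f(w_0)\le-\tau\|v\|^2+\frac\tau B\big[6G^2+5GZ+(G+Z/B)^2\big].$$

The bracket has expectation at most $(6+20+1.15)\,\mathbb EG^2\le58L^2f(w_0)$. $\square$

The error in (4.2) is proportional to the current loss. This is why the learning rate need not decay under interpolation.

---

**Theorem 4.5** (Linear convergence of SSGD without convexity). *Suppose that Assumption 3.1 and $\mathrm{APL}(\mu,\lambda,F)$ hold. Let $B=\lceil60\kappa\rceil$, and choose any constant learning rate*

$$0<\alpha\le\big(\Lambda B^3N^{2B\ln B}\big)^{-1}.$$

*Then for every $T\ge1$, the SSGD iterates satisfy*

$$\mathbb Ef(w^{(T)})\le2(1-\alpha\mu)^{T-1}f(w^{(1)})+3F. \tag{4.5}$$

---

*Proof.* By (4.1), $BS\le B^3N^{2B\ln B}$, so $\tau=\alpha S\le1/(B\Lambda)$. For each realization of a window, apply (3.3) with $w=w_0$ and $Y$ uniform on $w_0,\dots,w_{S-1}$. This gives

$$\|v\|^2\ge2\mu(f(w_0)-F)-\lambda^2r^2.$$

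By (4.3), $\lambda^2\mathbb Er^2\le L^2f(w_0)/B$. Since $59L^2/B\le\mu$, inequality (4.2) yields

$$\mathbb Ef(w_S)\le(1-\mu\tau)f(w_0)+2\mu\tau F. \tag{4.6}$$

Write $T-1=kS+s$ with $0\le s<S$. Apply (4.6) $k$ times and (4.3) once:

$$\mathbb Ef(w^{(T)})\le1.05\big[(1-\mu\tau)^kf(w^{(1)})+2F\big].$$

Finally, $59/60\le1-\mu\tau\le(1-\alpha\mu)^S$, so $(1-\mu\tau)^k\le\frac{60}{59}(1-\alpha\mu)^{T-1}$. $\square$

When $F=0$, one learning rate, independent of the target accuracy, gives complexity $\mathcal O(\log(1/\epsilon))$. The bound has the same form as Theorem 4.5 of Fang et al., with contraction factor $1-\alpha\mu$ and an additive term that vanishes under interpolation. On strongly convex problems their result remains preferable, since it allows $\alpha=1/L^2$ and needs no pieces.

Fang et al. mention the restricted secant inequality $\langle\bar g(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$, with $w^*$ a nearest solution, as one possible relaxation. That case needs no descent property. Under interpolation, (3.2) gives $\|g_i(w)\|\le L^2\|w-w^*\|$. The standard expansion of $\|w-w^*\|^2$ then gives the factor $1-\mu^2/L^4$ for $\alpha=\mu/L^4$. PL-type conditions do not make subgradients point toward a given solution, so this argument is not available for them.

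### 4.3 CONVERGENCE RATE WITH MOMENTUM

The learning rate in Theorem 4.5 is very small when $N$ is large. A slight change to the method removes this dependence.

**Algorithm 2** (SSGD with momentum). Set $m^{(1)}=0$. For $t=1,2,\dots$:

1. set $w^{(t+1)}=w^{(t)}-\alpha m^{(t)}$;
2. independently draw $z^{(t)}$ uniformly from the segment $[w^{(t)},w^{(t+1)}]$ and $i$ uniformly from $[n]$;
3. set $m^{(t+1)}=(1-p)m^{(t)}+p\,g_i(z^{(t)})$.

In place of Assumption 3.1, the analysis needs only (3.2) and the identity

$$f(w+u)-f(w)=\int_0^1\langle\bar g(w+su),u\rangle\,ds\qquad\forall w,u. \tag{4.7}$$

Assumption 3.1 implies (4.7). Indeed, almost every $s$ is a point of differentiability of $s\mapsto f_i(w+su)$ and is not an isolated point of any set $\{s\mid f_{ij}(w+su)=f_i(w+su)\}$. At such $s$, the derivative equals $\langle\nabla f_{ij}(w+su),u\rangle$ for every active $j$.

---

**Theorem 4.6** (Smooth rate for nonsmooth models). *Suppose that (3.2), (4.7) and $\mathrm{APL}(\mu,\lambda,F)$ hold. Run Algorithm 2 with $p=\mu/(32L^2)$ and $\alpha=p/(4\lambda)$. Then for every $T\ge1$,*

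$$\mathbb Ef(w^{(T)})\le\Big(1+\frac{L^2}{2\lambda}\Big)\Big(1-\frac{\mu^2}{512L^2\lambda}\Big)^{T-1}f(w^{(1)})+2F.$$

---

*Proof.* We write time as a subscript. Define probability measures by $\nu_1=\delta_{w_1}$ and $\nu_{t+1}=(1-p)\nu_t+p\delta_{z_t}$, and put

$$e_t=m_t-\int\bar g\,d\nu_t,\qquad R_t=\int\|y-w_t\|^2\,d\nu_t(y).$$

Let $\mathbb E_t$ denote expectation over the draws at step $t$, and let $\Gamma_t=\mathbb E_t\|g_i(z_t)\|^2$.

By (4.7), $\alpha\mathbb E_t\langle g_i(z_t),m_t\rangle=f(w_t)-f(w_{t+1})$. With $c=\alpha/(2p(1-p))$, expanding $\|m_{t+1}\|^2$ gives

$$f(w_{t+1})+c\,\mathbb E_t\|m_{t+1}\|^2\le f(w_t)+(c-\alpha)\|m_t\|^2+\alpha p\Gamma_t.$$

Since $e_{t+1}=(1-p)e_t+p\,(g_i(z_t)-\bar g(z_t))$,

$$\mathbb E_t\|e_{t+1}\|^2\le(1-p)\|e_t\|^2+p^2\Gamma_t.$$

Minkowski's and Young's inequalities give

$$R_{t+1}\le(1-p)\big(\sqrt{R_t}+\alpha\|m_t\|\big)^2+p\alpha^2\|m_t\|^2\le\Big(1-\frac p2\Big)R_t+\frac{3\alpha^2}p\|m_t\|^2.$$

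By (3.2), $\Gamma_t\le4L^2f(w_t)+2L^4\alpha^2\|m_t\|^2$. Since $\alpha L^2\le1/128$, it follows that $2p\Gamma_t\le\frac\mu4f(w_t)+\frac1{16}\|m_t\|^2$.

Define $\Psi_t=f(w_t)+c\|m_t\|^2+\frac\alpha p(\|e_t\|^2+\lambda^2R_t)$. The preceding bounds combine to give

$$\begin{aligned}\frac{\mathbb E_t\Psi_{t+1}-\Psi_t}\alpha&\le\frac\mu4f(w_t)-\frac34\|m_t\|^2-\|e_t\|^2-\frac{\lambda^2}2R_t\\&\overset{(i)}\le-\frac\mu4f(w_t)-\frac14\big(\|m_t\|^2+\|e_t\|^2+\lambda^2R_t\big)+\frac\mu2F\\&\overset{(ii)}\le-\frac\mu4\Psi_t+\frac\mu2F.\end{aligned}$$

Step (i) uses (3.3) with $Y\sim\nu_t$, which implies $2\mu(f(w_t)-F)\le2\|m_t\|^2+2\|e_t\|^2+\lambda^2R_t$. Step (ii) uses $c\le\alpha/p=1/(4\lambda)\le1/\mu$. To finish, iterate this inequality and note that

$$\Psi_1=f(w_1)+\frac{\|\bar g(w_1)\|^2}{4\lambda}\le\Big(1+\frac{L^2}{2\lambda}\Big)f(w_1).\qquad\square$$

Under the kernel condition of Proposition 4.1(c), the complexity is $\mathcal O(\kappa^2\log(1/\epsilon))$, with no dependence on $N$, $\beta$ or $d$.

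### 4.4 LOWER BOUNDS

The upper bounds raise three questions.

- Can the ordinary PL inequality replace (3.3)?
- Must the exponent of $N$ in Theorem 4.5 grow with $\kappa$?
- Can another method improve on Theorem 4.6?

For the first question, fix any $\alpha>0$ and let $f=h^2/2$, where

$$h(x,y)=1-\alpha/2+\max\{|x|+\min\{y,0\},\ y+\alpha/4\}.$$

This function has five affine pieces and $L^2=2$. Its first branch is active only when $x\ne0$, so every $a\in\partial h(x,y)$ satisfies $\langle a,(\operatorname{sign}x,1)\rangle\ge1$. Thus PL holds with $\mu=1/2$. Yet SSGD cycles between the points $(\pm\alpha/2,\alpha/8)$, where $f=1/2$. So no learning rate that depends only on $L$, $\beta$, $N$ and the PL constant ensures convergence.

The answer to the second question is yes.

---

**Theorem 4.7** (Lower bound for SSGD). *Let $K\ge1$ and $b\ge2$ be integers, and let $\alpha>0$. There is a piecewise affine interpolation problem with $n=1$ and $N\le10Kb$ that satisfies $\mathrm{APL}(\mu,L^2,0)$ with $\kappa=50K^3$, together with a starting point and a selection $g_1\in\partial f$, such that*

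$$f(w^{(t)})=f(w^{(1)})>0\qquad\text{for all }t\le b^K.$$

---

*Proof.* Write $w=(x_1,\dots,x_K,y)$ and set $x_0=0$. Let $f=h^2/2$, where

$$h(w)=1+Kx_K-\sqrt K\,y+2K^2\omega(x),\qquad\omega(x)=\min\big|x_k\pm x_{k-1}-\alpha b^{k-1}j\big|.$$

The minimum is over $k\in[K]$, both signs, and integers $|j|\le b$. The function $h$ has at most $4K(2b+1)\le10Kb$ pieces and is Lipschitz with $L=5K^2$. All its generalized gradients have last coordinate $-\sqrt K$. Hence $f^*=0$, and Proposition 4.1(c) applies with $\mu_0=K$.

The zero set of $\omega$ is a finite union of hyperplanes. At a point that lies on exactly one of them, $\partial\omega$ contains its normal $e_k\pm e_{k-1}$ and the negative of that normal; here $e_0=0$. Such points are dense in each hyperplane and $\partial\omega$ has a closed graph, so the same holds on the whole hyperplane.

For integers $0\le t<b^K$, define

$$x_k(t)=\alpha\operatorname{dist}(t,2b^k\mathbb Z),\qquad y(t)=\alpha\sqrt K\,t.$$

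Let $\pi_k=\lfloor t/b^k\rfloor\bmod2$ and $s_k=(-1)^{\pi_k}$. Then $s_K=1$ and, for $k\in[K]$,

$$x_k(t+1)-x_k(t)=\alpha s_k,\qquad s_kx_k(t)=\alpha\big[(t\bmod b^k)-\pi_kb^k\big].$$

Put $u_k=s_ke_k-s_{k-1}e_{k-1}$. The second identity shows that $\langle u_k,x(t)\rangle\in\alpha b^{k-1}\{-b,\dots,b\}$. Therefore $\omega(x(t))=0$ and $\pm u_k\in\partial\omega(x(t))$ for every $k$. Since $x_K(t)=\alpha t$, we also have $h(w(t))=1$. Next,

$$\sum_{k=1}^K(2K+1-k)u_k=\sum_{k=1}^Ks_ke_k+Ke_K.$$

The coefficients on the left sum to at most $2K^2$, so the negative of this vector lies in $2K^2\partial\omega(x(t))$. Consequently $-(s_1,\dots,s_K,\sqrt K)\in\partial f(w(t))$. The points $w(t)$ are distinct, so we may select these subgradients. SSGD started at the origin then follows $w(t)$, where $f=1/2$. $\square$

For $N\ge400K^2$, take $b=\lfloor N/(10K)\rfloor\ge\sqrt N$. Whatever its constant learning rate, SSGD can then stall for $N^{K/2}=N^{\Omega(\kappa^{1/3})}$ steps. Algorithm 2 solves the same problems in $\mathcal O(\kappa^2\log(1/\epsilon))$ steps.

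For the third question, consider methods that receive $g_i$ at each query for a fresh uniform index $i$. As in Fang et al., we require queries and output to lie in $w^{(1)}$ plus the span of the subgradients received so far.

---

**Theorem 4.8** (Lower bound for span methods). *For all integers $n\ge D\ge1$ there is an interpolation problem with smooth $f_i$ that satisfies $\mathrm{APL}(\mu,\lambda,0)$, with $L^2/\mu=\Theta(n)$ and $\lambda/\mu=\Theta(D)$, and has the following property. After at most $nD/2=\Theta(L^2\lambda/\mu^2)$ queries, the output $\hat w$ of any such method satisfies $\mathbb Ef(\hat w)\ge f(w^{(1)})/4>0$.*

---

The proof is in Appendix B. For $\lambda\lesssim L^2$, Theorem 4.6 is thus optimal in this model up to its logarithmic factor, and the hard problems may be taken smooth.

## 5 CONSEQUENCES FOR NEURAL NETWORKS

Throughout this section, $\ell=\frac12(\cdot)^2$ and $g_i\in\partial f_i$. We say that SSGD *converges linearly on an event* $\mathcal E$ if

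$$\mathbb E\big[f(w^{(T)})\mathbf 1_{\mathcal E}\big]\le2(1-\alpha\mu)^{T-1}f(w^{(1)})\qquad\forall T\ge1.$$

### 5.1 ONE TRAINED LAYER

A ReLU network is piecewise affine in the weights of any one layer. The next result therefore applies to every width and every data set.

---

**Corollary 5.1** (Piecewise affine models). *Under the hypotheses of Proposition 4.2, there are $\mu,\alpha_0>0$ such that, for every $0<\alpha\le\alpha_0$, SSGD converges linearly on an event of probability at least $1-f(w^{(1)})/\Delta$. If there is no spurious point at all, then (4.5) holds with $F=0$ from every starting point.*

---

*Proof.* Let $X_k=w^{(kS+1)}$, and let $\sigma$ be the first $k$ with $f(X_k)>\Delta$. Inequality (4.6) holds for each window $k<\sigma$. Hence $f(X_{k\wedge\sigma})$ is a nonnegative supermartingale, and $\mathbb P(\sigma<\infty)\le f(w^{(1)})/\Delta$. Also $\mathbb E[f(X_k)\mathbf 1_{\sigma>k}]\le(1-\mu\tau)^kf(w^{(1)})$. Conclude as in Theorem 4.5, with $\mathcal E=\{\sigma=\infty\}$. $\square$

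The constants are explicit for the leaky ReLU network

$$h_i(W)=\sum_kc_k\max\{\langle W_k,x_i\rangle,\ \gamma\langle W_k,x_i\rangle\}-y_i,$$

where $0<\gamma\le1$ and $c$ is a fixed unit vector with entries of any sign. Suppose that $\|x_i\|\le1$ and that the Gram matrix of the $x_i$ has least eigenvalue $\varsigma>0$. Take $\mathcal A_i=\{(c_ks_{ik}x_i)_k\mid s_{ik}\in[\gamma,1]\}$. Then $L=1$ and

$$\Big\|\sum_ir_ia_i\Big\|^2=\sum_kc_k^2\Big\|\sum_ir_is_{ik}x_i\Big\|^2\ge\gamma^2\varsigma\|r\|^2.$$

Proposition 4.1(c) applies with $\mu_0=\gamma^2\varsigma/n$. Both algorithms converge linearly for every width and every initialization, and Algorithm 2 needs $\mathcal O(n^2\gamma^{-4}\varsigma^{-2}\log(1/\epsilon))$ steps. Oymak & Soltanolkotabi (2019) treat this setting for smooth activations.

### 5.2 DEEP NETWORKS

Let $h_i(c,\vartheta)=\langle c,\Phi_i(\vartheta)\rangle-y_i$, where $\Phi_i$ is the last hidden layer of a ReLU network on input $x_i$. All weights are trained.

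---

**Corollary 5.2** (Local linear convergence). *Let $w^*=(c^*,\vartheta^*)$ satisfy $f(w^*)=0$, and let the vectors $\Phi_i(\vartheta^*)$ be linearly independent. There are $\varrho,L,\mu,\alpha_0>0$ such that, if $0<\alpha\le\alpha_0$ and $\|w^{(1)}-w^*\|\le\varrho/4$, then SSGD converges linearly on an event of probability at least $1-13L\sqrt{f(w^{(1)})}/(\mu\varrho)$.*

---

*Proof.* The pieces are polynomials, so Assumption 3.1 holds on the ball $\mathcal W$ of radius $\varrho$ about $w^*$. Every element of $\partial h_i(c,\vartheta)$ has $c$-block $\Phi_i(\vartheta)$. Let $\mathcal A_i$ consist of the vectors of norm at most $L$ whose $c$-block lies in a small ball about $\Phi_i(\vartheta^*)$. For small $\varrho$, continuity and linear independence give the hypothesis of Proposition 4.1(c) on $\mathcal W$. Thus (3.3) holds for $w$ and $Y$ in $\mathcal W$.

Let $X_k=w^{(kS+1)}$, and let $\sigma$ be the first $k$ with $\|X_k-w^*\|>\varrho/2$. On $\mathcal W$ we have $\|g_i(w)\|\le L^2\|w-w^*\|$, and $(1+\alpha L^2)^S\le2$. Every window $k<\sigma$ therefore stays in $\mathcal W$ and satisfies (4.3) and (4.6). This gives linear convergence on $\{\sigma=\infty\}$, and

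$$\mathbb E\sum_{k<\sigma}\|X_{k+1}-X_k\|\le1.6\,\tau L\sqrt{f(w^{(1)})}\sum_{k\ge0}(1-\mu\tau)^{k/2}\le\frac{3.2L\sqrt{f(w^{(1)})}}\mu.$$

If $\sigma<\infty$, the sum inside the expectation exceeds $\varrho/4$. Apply Markov's inequality. $\square$

Any number of neurons may sit exactly at their kinks at $w^*$.

## 6 CONCLUSION AND DISCUSSION

Under interpolation, constant-step SSGD converges linearly on piecewise smooth models without any convexity. Fang et al. found that nonsmoothness is free for convex interpolation problems. Without convexity this is false for plain SSGD in the worst case, but it becomes true again with momentum and a randomized query point.

Several questions remain open. The exponent of $N$ for SSGD lies between orders $\kappa^{1/3}$ and $\kappa\log\kappa$. Our lower bound for SSGD uses an adversarial choice of subgradients, so it does not exclude better behaviour from random initialization. Proposition 4.2 gives no explicit constants, and Theorem 4.8 does not capture the factor $\log(1/\epsilon)$.

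## APPENDIX

## A THE PROOF OF PROPOSITION 4.2

Let $h=(h_1,\dots,h_n)$. Cover $\mathbb R^d$ by finitely many closed, full-dimensional polyhedra $P_j$ on which $h(w)=A_jw+b_j$. Writing $a_{ij}$ for row $i$ of $A_j$, we have $\partial h_i(w)=\operatorname{conv}\{a_{ij}\mid w\in P_j\}$.

We claim that for some $\rho>0$ and all $w$ with $f(w)\le\Delta$,

$$\|v\|\ge\rho\|h(w)\|\qquad\forall v\in\operatorname{conv}\bigcup_{\|y-w\|\le\rho\|h(w)\|}\frac1n\sum_i\partial f_i(y). \tag{A.1}$$

Suppose not. Take $w_k,v_k$ that violate (A.1) with $\rho=1/k$, and put $H_k=\|h(w_k)\|>0$. Pass to a subsequence along which

- $h(w_k)/H_k\to c$, a unit vector;
- $H_k\to H\in[0,\infty]$;
- the set $\mathcal J$ of polyhedra that meet the ball of radius $H_k/k$ about $w_k$ is constant.

For $j\in\mathcal J$,

$$\operatorname{dist}(w_k,P_j)=o(H_k),\qquad A_jw_k+b_j=H_k(c+o(1)). \tag{A.2}$$

The distance from $v_k/H_k$ to the compact convex set $\mathcal D=\frac1n\sum_ic_i\operatorname{conv}\{a_{ij}\mid j\in\mathcal J\}$ tends to zero. Hence $0\in\mathcal D$. Below we use the fact that the right-hand sides for which a system of linear equations and inequalities is feasible form a closed set.

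*Case $0<H<\infty$.* By (A.2), there is a point $w'\in\bigcap_{j\in\mathcal J}P_j$ with $h(w')=Hc$. Then $0<f(w')\le\Delta$ and $0\in H\mathcal D\subseteq\frac1n\sum_i\partial f_i(w')$. So $w'$ is spurious, a contradiction.

*Case $H\in\{0,\infty\}$.* If $H=\infty$, then $A_jw_k/H_k\to c$ for all $j\in\mathcal J$. If $H=0$, then (A.2) gives a point $w'$ with $A_jw'+b_j=0$ for all $j\in\mathcal J$, and so $A_j(w_k-w')/H_k\to c$. In both cases some $u$ satisfies $A_ju=c$ for all $j\in\mathcal J$. Every element of $\mathcal D$ then has inner product $1/n$ with $u$, which contradicts $0\in\mathcal D$.

This proves (A.1). The case $H=0$ did not use the hypothesis on $\Delta$. It therefore excludes any sequence of spurious points with $f\to0$, so a valid $\Delta>0$ always exists.

Given $Y$, let $Y'=Y$ if $\|Y-w\|\le\rho\|h(w)\|$, and $Y'=w$ otherwise. In the second case $\sqrt{2f(w)}\le\|h(w)\|<\|Y-w\|/\rho$, and (3.2) gives

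$$\|\bar g(Y)-\bar g(Y')\|\le2L\sqrt{2f(w)}+L^2\|Y-w\|\le\lambda\|Y-w\|,\qquad\lambda:=L^2+2L/\rho.$$

Applying (A.1) to $\mathbb E\bar g(Y')$ yields

$$\rho\sqrt{2f(w)}\le\|\mathbb E\bar g(Y)\|+\lambda\,\mathbb E\|Y-w\|.$$

Squaring gives (3.3) with $\mu=\rho^2/2$. $\square$

## B THE PROOF OF THEOREM 4.8

We adapt the chain of Carmon et al. (2020) and the random masking of Arjevani et al. (2023) so that (3.1), interpolation and PL hold together. Yue et al. (2023) give a chain for deterministic PL problems. Below, $C$ denotes absolute constants.

**The objective.** Let $\psi$ be infinitely differentiable and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\phi(z)=1-(1-z)_+^2/8$ for $z\ge-1$, and $\phi(z)=(z+3)_+^2/8$ for $z\le-1$. For $x\in\mathbb R^D$, with $x_0:=1$, define

$$Q(x)=\frac1D\Big(D-\int_{-\infty}^{x_D}\psi\Big)_+^2,\qquad f(x)=Q(x)+\sum_{k=1}^D\big[1-\psi(x_{k-1})\phi(x_k)+\min\{x_k,0\}^2\big].$$

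Every term is nonnegative and nonincreasing in each coordinate. The function $f$ is $C$-smooth, vanishes when all $x_k\ge D+1$, and satisfies $D\le f(0)\le2D$.

To verify PL, suppose first that some $x_k<1/2$. The first such $k$ has $|\partial_kf|\ge1/8$. Also $\|\nabla f\|^2\ge4\sum_k\min\{x_k,0\}^2$, so

$$f\le2D+\sum_k\min\{x_k,0\}^2\le129D\|\nabla f\|^2.$$

If instead all $x_k\ge1/2$, then $1-\phi(x_k)=2\phi'(x_k)^2$ and $Q=D\|\nabla Q\|^2/4$, so again $f\le129D\|\nabla f\|^2$. Proposition 4.1(b) gives APL with $F=0$, $\mu=\Theta(1/D)$ and $\lambda=\Theta(1)$.

**The components.** Define

$$\zeta(x)=\sum_{k=1}^D\psi(x_{k-1})\,x_k\big[1-\psi\big(4\|(x_k,\dots,x_D)\|\big)\big],\qquad q=\frac Q2\Big(1-\frac\zeta{2D}\Big).$$

Term $k$ of $\zeta$ is supported where $x_{k-1}\ge1/4$ and $\|(x_k,\dots,x_D)\|\le1/8$. These sets are disjoint, so $|\zeta|\le1/8$ and the first two derivatives of $\zeta$ are bounded by $C$. Since $Q\le D$ and $\|\nabla Q\|^2\le4Q/D$,

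$$Q/4\le q\le3Q/4,\qquad\|\nabla q\|^2\le Cq/D.$$

Put $f_1=f+(n-1)q$, and $f_i=f-q$ for $i\ge2$. These smooth functions average to $f$ and satisfy $f_i\ge f/4$. Using $\|\nabla f\|^2\le Cf$ and $n\ge D$, we obtain $\|\nabla f_i\|^2\le C(n/D)f_i$ for every $i$. Hence $f_i=h_i^2/2$, where $h_i=\sqrt{2f_i}$ is $L$-Lipschitz with $L^2=\Theta(n/D)$.

**Progress of a method.** Suppose that $x_k=\dots=x_D=0$. For $j\ge k$, direct differentiation gives

$$\partial_jf(x)=\partial_jq(x)=-\psi(x_{j-1})/4.$$

Thus $\nabla f_i(x)$ vanishes on the coordinates $j\ge k$ when $i\ge2$, and $\nabla f_1(x)$ vanishes on the coordinates $j>k$.

Start at $w^{(1)}=0$. The last coordinate stays zero until index $1$ has been drawn $D$ times. By Markov's inequality, this happens within $nD/2$ queries with probability at most $1/2$. Otherwise $f(\hat w)\ge Q(\hat w)=D\ge f(0)/2$. Hence $\mathbb Ef(\hat w)\ge f(0)/4$. $\square$
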